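# Non-Linear Incidence Networks: Faces on Fewer than Half of the Nodes Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant linear maps between face-vectors are combinations of pooling and broadcasting. We extend this description to all continuous equivariant maps and bound the size of the hidden faces from both sides. For inputs on faces of size $M$ and a large number $N$ of nodes, every such map is computed exactly by pooling, broadcasting and entrywise functions on faces of size at most $(\frac12-\Omega(M^{-1/2}))N$. Some maps need faces of size $(\frac12-O(M^{-1/3}))N$, even for approximation. For polynomial maps of large degree $d$, the required size is $\min(dM/4,\,N/2)$, up to a relative error that vanishes as $M$ grows.

## 1. Introduction

Data on graphs, meshes and simplicial complexes can be stored in *face-vectors*, which attach attributes to tuples of distinct nodes. Albooyeh, Bertolini and Ravanbakhsh (2020) decompose incidence tensors into face-vectors. Their main theorem says that every permutation-equivariant **linear** map between face-vectors is a weighted sum of pool-broadcast operations. An *incidence network* alternates such maps with entrywise non-linearities.

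Our aim is to remove the linearity assumption from this theorem. A linear map needs no faces larger than those of its input and output. A non-linear map may need larger hidden faces, and a face-vector of size $k$ has $N!/(N-k)!$ entries. The question is therefore how large $k$ must be.

For input faces of size $M\ge3$, the best published bounds we know come from finite model theory. They are about $(1-\frac1{2M})N$ in general and $(1-\frac1M)N$ for uniform hypergraphs. Both approach the trivial bound $N$ as $M$ grows. Their proofs do not use counting, and without counting one cannot go below about $N/2$.

We show that with sum pooling the required fraction of nodes is strictly below $\frac12$ for every $M$, by a polynomial margin. We also show that this fraction tends to $\frac12$ as $M$ grows. Finally, we find how it depends on the degree of the map: it grows linearly up to degree about $2N/M$ and then saturates.

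## 2. Related Works

We review work on equivariant layers and on the logical description of finite structures.

**Equivariant Deep Learning.** Maron et al. (2019a) classify the linear layers for node-adjacency tensors, and Godfrey et al. (2023) study their fast evaluation. Universality with high-order hidden tensors is proved by Maron et al. (2019b), Keriven and Peyré (2019), and Maehara and NT (2019). Maehara and NT, and Puny et al. (2023), expand equivariant maps in homomorphism counts. Our bound for degree $d$ starts from this expansion. The relation between tensor order, the Weisfeiler–Leman (WL) hierarchy and approximation is developed by Azizian and Lelarge (2021) and Geerts and Reutter (2022). Our passage from separation to representation is a routine variant of it.

**Identifying Finite Structures.** Pikhurko and Verbitsky (2005) identify any $M$-ary structure on $N$ elements by a formula of quantifier rank $(1-\frac1{2M})N+O(M^2)$. Pikhurko, Veith and Verbitsky (2006) obtain $(1-\frac1M)N+2M-1$ for $M$-uniform hypergraphs. These are the closest earlier results. For graphs, Kiefer and Neuen (2024) bound the WL dimension by $N/4+o(N)$. Schneider and Schweitzer (2024) give $0.15N+o(N)$, and a lower bound of about $0.0105N$. Our upper bound is thus of interest only for $M\ge3$.

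**Techniques.** We take from the works above the idea of fixing nodes while tracking a potential. Our positions are those of the bijective game of Hella (1996), and our use of smallest separating sets resembles the Design Lemma of Babai (2016). Shrinking supports by commutators is a classical idea of Bochert (see Dixon and Mortimer, 1996). Refuting linear systems through narrow equations follows Ben-Sasson and Impagliazzo (1999). Our lower bound modifies the construction of Cai, Fürer and Immerman (1992), analysed in the manner of Dawar and Richerby (2007), by storing each bit as the sign of a permutation.

## 3. Graphs

Let $X$ be the edge-vector of a graph. An equivariant linear map of $X$ needs only nodes and edges. Now consider the quartic map

$$F(X)_{x}=\sum_{y,z,w}X_{xy}X_{yz}X_{zw}X_{wx}.$$

One can compute it by broadcasting the four factors to quadruples, multiplying, and pooling. It is cheaper to multiply the factors one at a time and to pool each index as soon as no later factor uses it. Triples then suffice.

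For a polynomial of moderate degree, a good ordering of the factors is all that is needed. For arbitrary maps this method gives no saving, because every pair of indices may occur together in some factor. There we show instead that small faces already determine the input up to a permutation of the nodes.

## 4. Higher Order Geometric Structures

Section 4.1 defines the order of a network. Section 4.2 states the separation result, and Section 4.3 gives the resulting description of equivariant maps.

### 4.1. Networks and Their Order

A *face* of size $M$ is a tuple of $M$ distinct nodes from $[N]$. The input $X$ is a face-vector of size $M\ge2$ with finitely many real channels. We extend it by zero to tuples with repeated nodes. The output is a face-vector of size $M'\ge0$, and $N\ge\max(M,M')$.

**Definition 1 (Features).** Let $k\ge\max(M,M')$. The *features of order $k$* are the functions $T(X)_x$, with $x\in[N]^j$ and $j\le k$, generated from the input channels, the constants and the equality indicator by three operations:

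- *broadcasting*, which forms $T(X)_{(x_{b_1},\dots,x_{b_i})}$ for given $b_1,\dots,b_i\in[j]$;
- *pooling*, which forms $\sum_z T(X)_{(x,z)}$;
- applying a continuous function entrywise to finitely many features.

A feature is *polynomial* if only polynomial functions are used. A map is computed by a *network of order $k$* if each of its output channels is a feature of order $k$.

A tensor on $[N]^j$ splits into face-vectors of size at most $j$. By the linear theorem of Albooyeh et al., these networks are therefore the incidence networks with continuous entrywise non-linearities whose hidden faces have size at most $k$.

**Definition 2 (Required order).** Let $k_d=k_d(N,M,M')$ be the least order that suffices for all equivariant polynomial maps of degree at most $d$, with any number of channels. Let $k_\infty$ be the least order that suffices for all continuous equivariant maps.

The linear theorem says that $k_1=\max(M,M')$. Clearly $k_d\le k_\infty$.

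### 4.2. Symmetry & Separation

> **Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $N\ge N_0(M,M')$ and $k\ge(\frac12-cM^{-1/2})N$. Let $X,Y$ be inputs and let $y,y'$ be faces of size $M'$. If $T(X)_y=T(Y)_{y'}$ for all polynomial features $T$ of order $k$, then some permutation of the nodes maps $X$ to $Y$ and $y$ to $y'$.

Appendix A contains the proof. We fix nodes as long as each one creates, on average, at least $5/2$ new classes of indistinguishable nodes. If this produces many classes, they pay for the fixed nodes with a surplus. If it produces few, the remaining problem is essentially a system of linear equations over abelian groups, and we save by eliminating some of its variables.

### 4.3. Equivariant Maps for Face-Vectors

> **Theorem 4.2.** There are absolute constants $c_1,c_2>0$ such that the following hold.
>
> **(a)** For $N\ge N_0(M,M')$,
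> $$k_\infty\le\left(\tfrac12-c_1M^{-1/2}\right)N.$$
>
> **(b)** For $1\le d<\infty$, using polynomial features only,
> $$k_d\le \tfrac{dM}{4}+M\sqrt{2d\ln(4d)}+M+M'.$$
>
> **(c)** For $1\le d\le\infty$,
> $$k_d\ge\left(1-c_2M^{-1/3}\right)\min\left(\tfrac{dM}{4},\tfrac N2\right)-c_2M.$$
> This holds even for one input channel and for uniform approximation on inputs with entries in $\{0,1\}$.

The proof is in Appendix B.

**Example 1 (Universal networks).** Fix $M$ and $M'$. All limit points of $k_\infty/N$ lie between $\frac12-O(M^{-1/3})$ and $\frac12-\Omega(M^{-1/2})$. So $\frac12$ is the best fraction that works for all $M$, and no single $M$ requires it.

**Example 2 (Saturation of the degree).** Let $N\to\infty$ with $dM/N\to\lambda$, and then let $M\to\infty$. Both the lower and the upper limit of $k_d/N$ tend to $\min(\lambda/4,\,1/2)$. Polynomials of degree $2N/M$ thus need asymptotically the same faces as arbitrary continuous maps.

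## 5. Conclusion and Future Work

Pooling, broadcasting and entrywise functions on fewer than half of the nodes express every continuous equivariant map between face-vectors. The constant $\frac12$ is optimal uniformly in $M$, and so is the slope $\frac14$ in the degree.

We do not determine the exact rate at which $\frac12$ is approached; its exponent lies between $1/3$ and $1/2$. We also do not bound the depth or the number of channels, and the constant $c_1$ is very small. Part (a) depends on the classification of finite simple groups through the cited bound in Lemma A.1.

## References

- Albooyeh, M., Bertolini, D., Ravanbakhsh, S. Incidence networks for geometric deep learning. ICML, 2020. arXiv:1905.11460.
- Azizian, W., Lelarge, M. Expressive power of invariant and equivariant graph neural networks. ICLR, 2021.
- Babai, L. Graph isomorphism in quasipolynomial time. STOC, 2016.
- Ben-Sasson, E., Impagliazzo, R. Random CNF's are hard for the polynomial calculus. FOCS, 1999.
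- Cai, J., Fürer, M., Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Dawar, A., Richerby, D. The power of counting logics on restricted classes of finite structures. CSL, 2007.
- Dixon, J., Mortimer, B. *Permutation Groups*. Springer, 1996.
- Geerts, F., Reutter, J. Expressiveness and approximation properties of graph neural networks. ICLR, 2022.
- Godfrey, C., Rawson, M., Brown, D., Kvinge, H. Fast computation of permutation equivariant layers with the partition algebra. arXiv:2303.06208, 2023.
- Hella, L. Logical hierarchies in PTIME. *Information and Computation*, 1996.
- Keriven, N., Peyré, G. Universal invariant and equivariant graph neural networks. NeurIPS, 2019.
- Kiefer, S., Neuen, D. Bounding the Weisfeiler–Leman dimension via a depth analysis of I/R-trees. arXiv:2402.03274, 2024.
- Maehara, T., NT, H. A simple proof of the universality of invariant/equivariant graph neural networks. arXiv:1910.03802, 2019.
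- Marcus, A., Spielman, D., Srivastava, N. Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.*, 2018.
- Maron, H., Ben-Hamu, H., Shamir, N., Lipman, Y. Invariant and equivariant graph networks. ICLR, 2019a.
- Maron, H., Fetaya, E., Segol, N., Lipman, Y. On the universality of invariant networks. ICML, 2019b.
- Moscatiello, M., Roney-Dougal, C. Base sizes of primitive permutation groups. *Monatsh. Math.*, 2022.
- Pikhurko, O., Veith, H., Verbitsky, O. The first order definability of graphs: upper bounds for quantifier depth. *Discrete Appl. Math.*, 2006.
- Pikhurko, O., Verbitsky, O. Descriptive complexity of finite structures: saving the quantifier rank. *J. Symbolic Logic*, 2005.
- Puny, O., Lim, D., Kiani, B., Maron, H., Lipman, Y. Equivariant polynomials for graph neural networks. ICML, 2023.
- Schneider, T., Schweitzer, P. An upper bound on the Weisfeiler–Leman dimension. arXiv:2403.12581, 2024.

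## Appendix A. Proof of Theorem 4.1

Fix $M$, $M'$ and $0<\varepsilon<1/100$. *Bounded* means bounded in terms of $M$ and $\varepsilon$. Throughout, $N$ is sufficiently large and $k\ge0.45N$.

### A.1. Positions

A *position* from $X$ to $Y$ is a partial injection $p$ of $[N]$, defined on at most $k$ nodes, such that $T(X)_x=T(Y)_{p(x)}$ for all polynomial features $T$ and all tuples $x$ over its domain. Positions have three properties.

- **(P1)** They include restrictions of isomorphisms and are closed under restriction, inversion and composition.
- **(P2)** If $p$ is defined on fewer than $k$ nodes, there is a permutation $f$ of $[N]$ such that $p\cup\{z\mapsto f(z)\}$ is a position for every $z$.
- **(P3)** They preserve the attributes of the faces in their domain.

Only (P2) needs an argument. Let $x$ enumerate the domain of $p$. Classify the $2N$ objects $(X,x,z)$ and $(Y,p(x),z)$ by their feature values. By polynomial interpolation, the indicator of each class agrees on these objects with a feature. Pooling that feature over $z$ shows that the class has equally many members on both sides.

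The hypothesis of the theorem says that $p_0:y\mapsto y'$ is a position. We must extend $p_0$ to an isomorphism.

Tuples $x,x'$ are *conjugate over $S$* if $\mathrm{id}_S\cup\{x\mapsto x'\}$ is a position from $X$ to $X$. The equivalence classes are called *types*, and the types of single nodes are called *cells*. Write $\nu(S)$ for the number of cells. To *pin* a node is to add it to $S$, which refines the cells.

All pinned sets below satisfy $|S|\le k-\varepsilon N/2$, so positions on them can be extended to boundedly many further nodes. By (P2), a position with domain $S$ matches the types of bounded tuples over $S$ with the types over its image, and it preserves their sizes.

A *base* of a permutation group is a set whose pointwise stabilizer is trivial.

**Lemma A.1.** Let $G$ be 2-transitive of degree $m$, with $G\not\ge\mathrm{Alt}(m)$. Then $G$ has a base of size less than $m/2$, with three exceptions: $\mathrm{PSL}_2(5)$ and $\mathrm{PGL}_2(5)$ for $m=6$, and $\mathrm{AGL}_3(2)$ for $m=8$. These have bases of size $m/2$. If $m\ge25$, then $G$ has a base of size at most $m/3$.

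*Proof.* Moscatiello and Roney-Dougal (2022) prove that a primitive group of degree $m$ has a base of size at most $\lceil\log_2m\rceil+1$, unless it is $M_{24}$ on 24 points (base size 7) or a large-base group. The latter lie between $\mathrm{Alt}(n)^r$ and $\mathrm{Sym}(n)\wr\mathrm{Sym}(r)$, acting on $r$-tuples of subsets of a fixed size. They are 2-transitive only when they contain $\mathrm{Alt}(m)$. This settles $m\ge11$.

For $m\le10$ we use the list of primitive groups (Dixon and Mortimer, 1996). Apart from the three exceptions, $G$ lies in one of the following groups.

| Degree | Groups | Base size at most |
|---|---|---|
| 5 | $\mathrm{AGL}_1(5)$ | 2 |
| 7 | $\mathrm{AGL}_1(7)$, $\mathrm{PSL}_3(2)$ | 3 |
| 8 | $\mathrm{A\Gamma L}_1(8)$, $\mathrm{PGL}_2(7)$ | 3 |
| 9 | $\mathrm{AGL}_2(3)$, $\mathrm{P\Gamma L}_2(8)$ | 4 |
| 10 | $\mathrm{P\Gamma L}_2(9)$ | 4 |

In each row the base size is less than $m/2$. ∎

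### A.2. Stable Sets and Units

The *gain* of a set $T$ is $\nu(S\cup T)-\nu(S)$. Call $S$ *stable* if every non-empty $T$ disjoint from $S$, with $|S\cup T|<k$, has gain less than $\frac52|T|$. One node then gains at most 2, and two nodes gain at most 4.

**Lemma A.2.** If $S$ is stable, the cells with at least 6 nodes are grouped into *units*. A unit consists of one or two cells. It is partitioned into $\ell\ge2$ *blocks* of a common size $a\ge1$, and positions fixing $S$ respect this partition. Moreover:

- **(U1)** If $x,x'$ lie in one cell of a unit and $z$ is any node outside their blocks, then $x,x'$ are conjugate over $S\cup\{z\}$.
- **(U2)** In a unit of one cell, all pairs of distinct nodes from a common block are conjugate. In a unit of two cells, each block has one node from each cell.

*Proof.* Let $|C|\ge6$ and $x\in C$. Separating $x$ from $C$ already gains 1, so $x$ causes at most one further split. Also, $x$ splits another cell $C'$ exactly when $C\times C'$ contains several types, that is, exactly when the nodes of $C'$ split $C$. If there is no further split, $C$ is a unit with $a=1$.

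Suppose that $x$ splits $C\setminus\{x\}$ in two. The two types of pairs of distinct nodes form a tournament and its converse, or a graph and its complement. The other nodes of $C$ cannot show all four patterns of adjacency to a given pair, since that pair would gain at least 5.

A tournament would be regular, so it would contain a cyclic triple as well as a transitive one. All arcs are conjugate, so all four patterns would occur. We therefore have a graph, and by Ramsey's theorem we may assume that it has a triangle. If neither it nor its complement is a disjoint union of cliques, then both contain an induced path on three nodes, and again all four patterns occur at an edge. Hence one of them is a disjoint union of cliques. These cliques are the blocks.

Finally, suppose that $x$ splits another cell $C'$ in two. Then the pairs of distinct nodes of $C$ form one type, and the same holds for $C'$. Let $R(x)\subset C'$ be the neighbourhood of $x$ in one of the two types in $C\times C'$. These sets have equal size and are not all equal, so they are pairwise incomparable.

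Two nodes of $C$ split $C'$ into at most three parts. After exchanging the two types if necessary, the sets $R(x)$ are therefore pairwise disjoint. They cover $C'$, and they are singletons because all pairs of distinct nodes of $C'$ are conjugate. The resulting matching gives the blocks of the unit $C\cup C'$.

In each case (U1) and (U2) follow from the list of splits. ∎

### A.3. Removing Large Cells

Consider a unit whose blocks have bounded size. Let $H$ be the group induced on a block by the positions that fix $S$ and preserve that block. Let $\mathcal B$ be the type of an enumeration of a block, so that $|\mathcal B|=\ell|H|$.

A set $Z$ *separates* if two members of $\mathcal B$ disjoint from $Z$ are not conjugate over $S\cup Z$. The unit is *free* if $\ell\ge3M$ and no set of at most $M$ nodes separates.

**Lemma A.3.** There are a bounded $\beta$ and a stable set $S_0\supseteq\operatorname{dom}p_0$ such that, with $\nu_0=\nu(S_0)$,

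$$|S_0|\le\tfrac25\nu_0+\varepsilon N,\tag{1}$$

and every cell of size at least $\beta$ lies in a free unit with bounded blocks.

*Proof.* Let $\alpha=\lceil6/\varepsilon\rceil$ and $\beta\ge3M\alpha$. Start from $S=\operatorname{dom}p_0$. Whenever $S$ is unstable, pin a violating set. This does not increase $|S|-\frac25\nu(S)$. When $S$ is stable, apply one of the following operations to a cell $C$ with $|C|\ge\beta$, if possible.

1. If its blocks have size $a\ge\alpha$, pin one node in each block.
2. If $a<\alpha$ and its unit is not free, take a smallest separating set $Z$. Pin $Z$ if $|Z|=1$. Otherwise pin all but one node of $Z$.

The process ends because $S$ grows. We bound the number of nodes pinned by these two operations. The bound applies at every stage, so $|S|\le0.41N$ throughout.

After operation 1, every cell that meets a treated block lies inside it. A later treated block inside it has at most half its size. Treated blocks with sizes in $[s,2s)$ are thus disjoint, and operation 1 pins at most $2N/\alpha$ nodes in total.

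Now suppose that operation 2 is applied to $C$ over $S$, and later to $C'\subseteq C$ over $S'$, with $|C'|>0.9|C|$. We claim that the triple

$$\big(a,\;-|H|,\;\mathbf 1[|Z|=1]\big)$$

has increased lexicographically.

First, the old block of a node $x\in C'$ lies inside its new block. Otherwise take $z$ in the former but not the latter. Choose $x'\in C'$ outside the old block of $x$, such that $z$ is not in the new block of $x'$. This excludes fewer than $\alpha+|C'|/2$ nodes, so $x'$ exists. Then (U1) over $S'$ contradicts the invariance of the old blocks.

So $a$ does not decrease. If it is unchanged, the new blocks are old blocks, and $H$ does not grow. Assume that $a$ is unchanged.

Suppose that $Z=\{z\}$. By (U1), all blocks avoiding $z$ are conjugate over $S\cup\{z\}$. Since $z$ separates, it must distinguish two enumerations in $\mathcal B$ of each such block. Hence $|H|$ decreases.

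Suppose that $Z=Z_0\cup\{z\}$, where $Z_0\neq\emptyset$ was pinned, and that $|H|$ is unchanged. The new type $\mathcal B'$ can be taken inside $\mathcal B$, and $|\mathcal B'|>0.9|\mathcal B|$. By minimality of $Z$, the members of $\mathcal B$ avoiding $Z_0$ are conjugate over $S\cup Z_0$. One of them avoids $z$ and has at most $|\mathcal B|/2$ conjugates over $S\cup Z$.

Transport that member to some $b'\in\mathcal B'$. We obtain a node $z'$ outside $b'$ such that $b'$ has at most $|\mathcal B|/2$ conjugates over $S'\cup\{z'\}$. At most $|\mathcal B|/\ell\le|\mathcal B|/6$ members of $\mathcal B'$ contain $z'$. So $\{z'\}$ separates over $S'$, which proves the claim.

The triple takes at most $R=2\alpha\cdot\alpha!$ values. Treated cells with sizes in $[s,s/0.9)$ therefore form disjoint chains of length at most $R$. Summing over $s=\beta/0.9^j$ gives at most $10RN/\beta$ applications of operation 2. The potential stays below $M'+2N/\alpha+10RMN/\beta$, which is at most $\varepsilon N$ for a suitable bounded $\beta$. ∎

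Let $\Omega$ be the union of the cells over $S_0$ of size less than $\beta$. All further pins will be in $\Omega$.

**Lemma A.4.** Let $S_0\subseteq S\subseteq\Omega$, and let $g:\Omega\to[N]$. Suppose that $g$ restricts to a position from $X$ to $Y$ on $S\cup Z$ for every $Z\subseteq\Omega$ with $|Z|\le M$. Then $g$ extends to an isomorphism. If $Y=X$ and $g$ fixes $S$, it extends by the identity.

*Proof.* Consider a permutation $w$ of a free unit that maps each block to a block by a position over $S_0$. We first show that $w$ is an automorphism of $X$. Given a face $x$, move its parts in these blocks, one at a time, to distinct blocks that meet neither $x$ nor $w(x)$. Then move them one at a time to their places in $w(x)$. There is room because $\ell\ge3M$. Each move preserves attributes, because the rest of the face does not separate.

The position $g|_{S_0}$ transports the units outside $\Omega$ and their blocks to $Y$. Pair the blocks of corresponding units, and extend $g$ on each block by a position extending $g|_{S_0}$. The result is a permutation of $[N]$. In the last case of the lemma, choose identities.

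Given a face $x$, extend the restriction of $g$ to $S\cup(x\cap\Omega)$ to a position $q$ whose range contains $g(x)$. The face $x'=q^{-1}g(x)$ agrees with $x$ at the entries in $\Omega$. Its other entries arise by moving parts of distinct blocks to distinct blocks through positions over $S_0$. By the first paragraph, $X_x=X_{x'}=Y_{g(x)}$. ∎

### A.4. Local Groups and Linear Equations

Let $S_0\subseteq S\subseteq\Omega$. For a bounded union $D\subseteq\Omega$ of cells, put

$$G_D=\{g\in\mathrm{Sym}(D):\ \mathrm{id}_S\cup g\text{ is a position from }X\text{ to }X\}.$$

The restriction maps between these groups are surjective. For $T\subseteq D$, the cells in $D$ over $S\cup T$ are the orbits of the pointwise stabilizer of $T$.

For disjoint $P$ and $D$, let $G_P(D)$ be the group induced on $P$ by the elements of $G_{P\cup D}$ that are trivial on $D$. It is normal in $G_P$. By Goursat's lemma,

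$$G_P/G_P(D)\cong G_D/G_D(P).\tag{2}$$

**Lemma A.5.** Partition $\Omega$ into bounded unions of cells. Let $P$ be a part and $D_0$ a bounded, possibly empty, union of other parts. Suppose that $K\le G_P(D_0)$, and that $[K,G_P(P')]\ge K$ for every remaining part $P'$. Then $K\le\mathrm{Aut}(X)$.

*Proof.* The commutator of an element trivial on $D$ and an element trivial on $P'$ is trivial on both. Hence $[G_P(D),G_P(P')]\le G_P(D\cup P')$. By induction, $K\le G_P(D)$ whenever $D$ consists of $D_0$ and at most $M$ further parts. Now apply Lemma A.4. ∎

To compare $X$ with $Y$, extend $p_0$ to $S$, and then separately to each part of such a partition. Relabel $Y$ so that all these extensions are identities. We call this *normalizing*. Let $I_D$ be the set of permutations of $D$ which, together with $\mathrm{id}_S$, are positions from $X$ to $Y$. It is a coset of $G_D$.

We use the bounded differences inequality in the following form. If changing one of $L$ independent variables changes a function by at most $b$, then the function exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Lb^2))$.

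Let $\mathrm{id}_S$ be a position from $X$ to $Y$, and let $P_1,P_2,\dots$ be disjoint bounded sets, called *pieces*. Suppose that every extension of $\mathrm{id}_S$ to $P_i$ acts there as an element of a given group $\Gamma_i\le\mathrm{Sym}(P_i)$. Let $\Xi_i$ be a group of characters $\Gamma_i\to\mathbb R/\mathbb Z$.

The *cost* of $\chi\in\Xi_i$ is the least size of a subset of $P_i$ whose pointwise stabilizer lies in $\ker\chi$. Let $w_i$ be an upper bound for the average cost over each subgroup of $\Xi_i$. An equation $\sum_i\chi_i(g_i)=b$ is *valid* if it holds for every position that extends $\mathrm{id}_S$ and is defined on the pieces with $\chi_i\ne0$.

**Lemma A.6.** Suppose that $k\ge|S|+\sum_iw_i+\varepsilon N/2$. Then any system of valid equations, each involving boundedly many pieces, has a solution in $\prod_i\Gamma_i$.

*Proof.* The equations generate an abelian group of bounded exponent $e$ and of order $2^{O(N)}$. So $L=O(N)$ of them, say $E_1,\dots,E_L$, generate it. If there is no solution, duality for finite abelian groups gives a combination $\sum n_jE_j$ that reads $0=b$ with $b\neq0$.

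Choose independent uniform $r_j\in\mathbb Z/e$. Consider the sequence of equations

$$\sum_{j\le l}r_jE_j\quad(l=0,\dots,L),\qquad\text{followed by}\qquad\sum_{j\le l}n_jE_j+\sum_{j>l}r_jE_j\quad(l=1,\dots,L).$$

It leads from $0=0$ to $0=b$, and each step adds a multiple of one $E_j$. In the second half, the left side is that of $\sum_{j>l}(r_j-n_j)E_j$. Every left side is therefore uniform on a subgroup of $\prod\Xi_i$, and its expected total cost is at most $\sum w_i$.

Changing one $r_j$ changes this cost by a bounded amount. By bounded differences and a union bound, some choice of the $r_j$ makes all total costs at most $\sum w_i+\varepsilon N/4$.

Follow this sequence while holding a position on $S$ and, for each current $\chi_i$, on a smallest set that determines its value. At each step, extend the position to the pieces of the added equation, and then restrict it to the new determining sets. At most $k$ nodes are used. By validity, the determined values always satisfy the current equation. This is impossible for $0=b$. ∎

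### A.5. A Bound for Many Cells

**Proposition A.7.** If $k\ge|S_0|+\frac12(N-\nu_0)+\varepsilon N$, then $p_0$ extends to an isomorphism.

*Proof.* Starting from $S_0$, repeatedly pin a non-empty set $T$ that lies in at most four cells of $\Omega$ and creates at least $2|T|$ new cells there. This does not increase $|S|+\frac12\sum_{C\subseteq\Omega}(|C|-1)$. When no such set is left, we have

$$k\ge|S|+\tfrac12\sum_{C\subseteq\Omega}(|C|-1)+\varepsilon N.\tag{3}$$

From now on we ignore singleton cells. Every $G_C$ is 2-transitive, since otherwise we could pin one node. For a non-empty union $D$ of at most four cells,

$$\text{every base }T\text{ of }G_D\text{ satisfies }\ 2|T|>\sum_{C\subseteq D}(|C|-1).\tag{4}$$

So $G_C$ contains $\mathrm{Alt}(C)$ or is one of the three exceptions in Lemma A.1.

For $|C|\ge5$, let $K_C$ be the group of even elements of $G_C$, which is perfect. For $|C|=4$, let $K_C$ be the Klein group $V_4$. Otherwise let $K_C=1$. We first prove that $K_C\le\mathrm{Aut}(X)$.

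**Cells of size at least 5.** By Lemma A.5, it suffices to show that $G_C(C')\ge K_C$ for every other cell $C'$. A normal subgroup of $G_C$ that does not contain $K_C$ is trivial or is the translation group of $\mathrm{AGL}_3(2)$. If the inclusion fails, the common quotient (2) is therefore non-solvable. Then $|C'|\ge5$ and $G_{C'}(C)\not\ge K_{C'}$.

Comparing composition factors shows that both groups are $\mathrm{AGL}_3(2)$ or neither is. If neither is, both kernels are trivial, and all but one node of the smaller cell form a base of $G_{C\cup C'}$. If both are, four nodes of $C'$ and one of $C$ form a base. Either case contradicts (4).

**Cells of size 4.** Call $C'$ *tied* to $C$ if $G_C(C')\le V_4$. The quotient (2) is then solvable, with order divisible by 3. Hence $|C'|\in\{3,4\}$, and $G_{C'}(C)$ is a 2-group. The elements of $G_{C\cup C'}$ that act on $C$ within $V_4$ form a normal 2-subgroup, so they act on $C'$ within $K_{C'}$.

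There are at most two tied cells. If there were three, then three nodes of $C$ and one node from each of those of size 4 would form a base that violates (4). Let $D_0$ be the union of the tied cells.

If $G_C(D_0)$ were trivial, take all but one node of the first tied cell, and one node of the second if there is one. This would be a base of $G_{C\cup D_0}$, again violating (4). Thus $G_C(D_0)\ge V_4$. Every cell $C'$ that is not tied has $G_C(C')\ge\mathrm{Alt}(4)$, and $[V_4,\mathrm{Alt}(4)]=V_4$. So Lemma A.5 applies.

**Signs.** Normalize on the cells, and let $D$ range over unions of at most $M$ cells. The sign vectors of the elements of $I_D$ form an affine space over $\mathbb F_2$, whose defining equations are valid. The sign on $C$ costs at most $|C|-1$, so we may take $w_C=(|C|-1)/2$.

By (3) and Lemma A.6, these equations have a solution in $\prod G_C$. Relabel $Y$ by its inverse. The set $I_D^+$ of elements of $I_D$ that are even on every cell is now non-empty. It is a coset of the corresponding subgroup $G_D^+$.

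**Cells of size 3 or 4.** Call these cells *ternary*. For each of them fix a surjection $t_C:\mathrm{Alt}(C)\to\mathbb F_3$ with kernel $K_C$, and write $t=(t_C)$. Link two ternary cells if every element of $G_{C\cup C'}$ has the same sign on both. This is an equivalence relation. For a class $J$, let $D_J$ be the part of $D$ in $J$.

An element of $G_D$ acts on $t(G_D^+)$ by conjugation, multiplying each coordinate by its sign on that cell. The algebra generated by these diagonal matrices contains the projection onto each class. So $t(G_D^+)$ is the direct sum of its projections to the classes.

The projection to $J$ is all of $t(G_{D_J}^+)$. Indeed, any $h\in G_{D_J}^+$ extends to $G_D$. The square of the extension lies in $G_D^+$ and has value $2t(h)$ on $J$. It follows that

$$t(I_D^+)=\prod_Jt(I_{D_J}^+).\tag{5}$$

Treat each class $J$ separately, and pin one of its cells by the identity. All extensions of this position are even on the cells of $J$. On $\mathrm{Alt}(C)$, the non-zero multiples of $t_C$ cost at most $|C|-2$, and $\frac23(|C|-2)\le\frac12(|C|-1)$. Lemma A.6 therefore gives elements $g_C\in\mathrm{Alt}(C)$ that satisfy the equations of all the sets $t(I_{D_J}^+)$.

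Let $g$ act by these elements on the ternary cells and trivially on the rest of $\Omega$. By (5) and $\prod_{C\subseteq D} K_C\le G_D$, we have $g|_D\in I_D$ for every $D$. Lemma A.4 completes the proof. ∎

### A.6. A Bound for Few Cells

We return to the stable set $S_0$. Let $U\subseteq\Omega$ be a unit with $\ell$ blocks of size $a$. Put $G=G_U$, and let $B$ be the kernel of its action on the blocks. This action is 2-transitive by (U1). If $a\ge3$, the block group $H$ is 2-transitive by (U2).

**Lemma A.8.**

1. If $a\ge25$, then $\mathrm{Alt}(a)^\ell\le\mathrm{Aut}(X)$, with one factor acting on each block.
2. If $\ell\ge25$, then some normal subgroup $K$ of $G$ lies in $\mathrm{Aut}(X)$ and induces at least $\mathrm{Alt}(\ell)$ on the blocks.

*Proof.* We first find these groups inside $G$. Let $\ell\ge25$. A base of at most $\ell/3$ blocks would give a set of at most $\ell/3$ nodes with gain at least $\ell-1$, contrary to stability. By Lemma A.1, $G$ induces at least $\mathrm{Alt}(\ell)$. The normal subgroups with this property are closed under taking commutators. So there is a smallest one, $K$, and it is perfect.

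Let $a\ge25$. By stability, $G$ has no base of size at most $a\ell/3$. Hence $H\ge\mathrm{Alt}(a)$ and $B\ne1$, and $[B,B]$ is a subdirect product in $\mathrm{Alt}(a)^\ell$. A subdirect product of non-abelian simple groups is a product of diagonals (Scott's lemma). The action on blocks is primitive, so $[B,B]$ is the full product or a single diagonal.

In the latter case, the stabilizer of a node $x$ in $[B,B]$ fixes exactly one node in each other block. This stabilizer is normal in $G_x$, which contradicts (U1). So $\mathrm{Alt}(a)^\ell$ is a subgroup of $G$, and it is minimal normal.

It follows that, for any unit in $\Omega$, a chief factor of its group that is a power of $\mathrm{Alt}(n)$ with $n\ge25$ is one of the two just found. The natural point set of such a factor is the set of blocks or the set of nodes. It can be recovered equivariantly as the set of subgroups of index $n$ in the simple direct factors.

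Let $U'\subseteq\Omega$ be another unit or a cell of size at most 5. By Lemma A.5, it remains to show that $G_U(U')$ contains $\mathrm{Alt}(a)^\ell$ in case 1 and $K$ in case 2. Suppose that it does not. In case 1 it centralizes $\mathrm{Alt}(a)^\ell$, so it is trivial. In case 2 it acts trivially on the blocks.

By (2), the chief factor in question is then also a chief factor of $G_{U'}$. The Jordan–Hölder theorem for groups with operators gives a $G_{U\cup U'}$-equivariant bijection from the nodes or blocks of $U$ to the nodes or blocks of $U'$. The stabilizer of a node of $U'$ therefore fixes a node or block of $U$. This contradicts (U1). ∎

**Lemma A.9.** Let $3\le a<25$ and $\ell\ge100$, and let $\Gamma\le G$ be the pointwise stabilizer of one block. Then $\Gamma/(\Gamma\cap K)$ is abelian of order at most $q=750!$. Moreover, either $\Gamma$ has a base of size at most $a\ell/2$, or $K\ge\mathrm{Alt}(a)^\ell$.

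*Proof.* Number the blocks so that $\Gamma$ fixes block 0. Every 29-cycle on the blocks is induced by an element of $K$ supported on those 29 blocks. To obtain one, raise any lift to a power that is $0$ modulo $a!$ and $1$ modulo 29. These elements realize every even permutation of the blocks other than a given one, while fixing that block pointwise.

Let $g\in\Gamma$. Modulo $\Gamma\cap K$, we may assume that $g$ preserves every block except possibly blocks 1 and 2. Put $R=\{0,\dots,29\}$. For $j\notin R$, choose $\tau_j\in K$ supported on the blocks $\{j\}\cup(R\setminus\{1,2\})$ and sending block 0 to block $j$. The element

$$h_j=\tau_jg^{-1}\tau_j^{-1}g\in K$$

is supported on the same blocks, and it agrees with $g$ on block $j$. So $g\prod_jh_j^{-1}$ is supported on the blocks in $R$.

Every coset in $\Gamma K/K$ thus has a representative supported on a fixed set of at most 750 nodes. Conjugation by $K$ moves this support to disjoint blocks without changing the coset. This proves the first assertion.

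Let $H_0$ be the group induced by $B\cap\Gamma$ on a block $j\notin R$. It is subnormal in $H$, and up to conjugacy it is the same on all blocks other than 0. If $H_0$ has a base of size at most $a/2$, choose a non-empty one in each of these blocks. Their union is a base of $\Gamma$.

Otherwise Lemma A.1 gives $H\ge\mathrm{Alt}(a)$. Inspecting subnormal subgroups, either $H_0=\mathrm{Sym}(a)$, or $H_0=\mathrm{Alt}(a)$ with $a\ge5$. In both cases $[H_0,H_0]=\mathrm{Alt}(a)$.

As $g$ ranges over $B\cap\Gamma$, the elements $h_j$ realize all of $H_0$ on block $j$. Conjugate them by an element of $K$ that fixes block $j$ pointwise and moves $R$ off itself. Commutators of the two families are supported on block $j$, and they generate $\mathrm{Alt}(a)$ there. Normality of $K$ gives the other blocks. ∎

**Proposition A.10.** There are absolute constants $0<\gamma\le\frac12$ and $\Lambda\ge1$ such that $p_0$ extends to an isomorphism whenever

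$$k\ge|S_0|+\Lambda\nu_0+\left(\tfrac12-\gamma M^{-1/2}\right)N+\varepsilon N.$$

*Proof.* We cover $\Omega$ by pins and pieces. Each piece $P_i$ will have a group $\Gamma_i$ and a normal subgroup $K_i\le\mathrm{Aut}(X)$ that fixes all pins and has abelian quotient. We take $\Xi_i$ to be the characters of $\Gamma_i/K_i$.

A *sign piece* has $\Gamma_i=\mathrm{Sym}(P_i)$ and $K_i=\mathrm{Alt}(P_i)$. Its *weight* is $|P_i|-1$, and $w_i$ is half its weight. It is *heavy* if its weight is at least $\sqrt M$.

Treat each unit, and each cell of size at most 5, by the first rule that applies. Write $n$ for its number of nodes.

1. *A cell of size at most 5, or $a<25$ and $\ell<100$.* Pin all its nodes, of which there are at most 2500.

2. *$a=1$.* By Lemma A.8, the unit is a sign piece.

3. *$a\ge25$, and either $\ell<100$ or $a\ge\sqrt M+2$.* Pin one node in each block. By Lemma A.8, the rest of each block is a sign piece. The pins and the $w_i$ sum to $\ell+\ell(a-2)/2=n/2$.

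4. *$\mathrm{Alt}(a)^\ell\le\mathrm{Aut}(X)$.* Here $\ell\ge100$ and $2\le a\le25\sqrt M$. The unit is one piece, with $\Gamma_i=G$ and $K_i=K\cdot\mathrm{Alt}(a)^\ell$.

   Consider the vectors of block signs of the elements of $B$. Either all of them are constant, or a commutator with a lift of a 3-cycle to $K$ gives a vector of weight 2. In the latter case $K_i$ realizes all even vectors. In both cases $|BK_i/K_i|\le2$, so $|G/K_i|\le4$.

   In any subgroup of $\Xi_i$, at least half of the characters vanish on $B$, and these cost at most $\ell$. The zero character makes up at least a quarter of the subgroup. Every character costs at most $\ell(a-1)$. So we may take
   $$w_i=\tfrac12\ell(a-1)+\tfrac14\ell=\tfrac n2-\tfrac n{4a}.$$

5. *All other units.* Here $3\le a<25$ and $\ell\ge100$. Pin one whole block, and take the unit as a piece with the groups $\Gamma$ and $\Gamma\cap K$ of Lemma A.9. Every character costs at most $n/2$, so we may take $w_i=(1-1/q)\,n/2$.

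Charge each unit or small cell for its pins and its $w_i$, minus $\frac1{2\sqrt M}$ times the weight of its heavy pieces. If rule 2 or 3 produces pieces that are not heavy, then $n\le300\sqrt M$. If it produces heavy pieces, their total weight is at least $n/2$. In every case the charge is therefore at most

$$\tfrac n2-\gamma M^{-1/2}n+\Lambda$$

for suitable absolute $\gamma$ and $\Lambda$. Let $S$ be the final pinned set and $W$ the total weight of the heavy pieces. There are at most $\nu_0$ units and small cells, so

$$k\ge|S|+\sum_iw_i-\frac{W}{2\sqrt M}+\varepsilon N.\tag{6}$$

**The equations.** Normalize on the pieces. For $Z\subseteq\Omega$ with $|Z|\le M$, let $D(Z)$ be the union of the pieces that meet $Z$, omitting the sign pieces $P$ with $|Z\cap P|\le|P|-2$. The set $I_{D(Z)}$ is a coset of a subgroup that contains the product of the relevant $K_i$. It is therefore defined by valid equations. Each such equation involves at most $M$ pieces, and its sign pieces have total weight at most $M$.

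Suppose that $g$ satisfies all these equations. Extend the position $\mathrm{id}_S\cup g|_{D(Z)}$ to the omitted pieces. Since $\mathrm{Alt}(P)$ is $(|P|-2)$-transitive, we can correct it by automorphisms so that it agrees with $g$ on $Z$. Lemma A.4 then gives the isomorphism.

**Solving them.** Choose an inclusion-minimal family of equations that involves every heavy piece occurring in the system. Each chosen equation $E_P$ involves a heavy piece $P$, its *pivot*, that occurs in no other chosen equation. A chosen equation covers weight at most $M$, and its pivot has weight at least $\sqrt M$. So the pivots, together with the heavy pieces that never occur, have total weight at least $W/\sqrt M$.

Replace each equation $E$ by $E+\sum E_P$, where the sum runs over the pivots in $E$. In particular, $E_P$ becomes $2E_P$. The new equations are valid, involve boundedly many pieces, and contain no pivots. By (6) and Lemma A.6, applied to the pieces that still occur, they have a solution.

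Since $2E_P$ holds, we can choose the sign on each pivot $P$ so that $E_P$ holds. All the original equations then hold. ∎

### A.7. Combining the Bounds

Put $\theta=\gamma/\big(2(\Lambda+1)\sqrt M\big)$ and $\varepsilon=\theta/40$. Suppose that $k\ge(\frac12-\frac\theta{20})N$, so that in particular $k\ge0.45N$.

If $\nu_0\ge\theta N$, then by (1) the requirement of Proposition A.7 is at most

$$\tfrac N2-\tfrac{\nu_0}{10}+2\varepsilon N\le k.$$

If $\nu_0<\theta N$, the requirement of Proposition A.10 is at most

$$\left(\tfrac12-\tfrac{\gamma}{2\sqrt M}+2\varepsilon\right)N\le k.$$

This proves the theorem with $c=\gamma/(40(\Lambda+1))$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1. Proof of statement (a)

Take the least $k$ allowed by Theorem 4.1, and fix the number of input channels. For each of the finitely many pairs $y,y'$, apply Hilbert's basis theorem to the polynomials $T(X)_y-T(Y)_{y'}$. It shows that finitely many polynomial features already have the separation property of that theorem.

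Collect these features, together with the feature $\|X\|^2$, into a vector $\Psi(X,y)$. The map $\Psi$ is continuous and proper, so it is a quotient map onto its closed image.

For a continuous equivariant map $F$, the function $(X,y)\mapsto F(X)_y$ is constant on the fibres of $\Psi$. It therefore equals $\rho\circ\Psi$ for a continuous function $\rho$ on that image. By Tietze's theorem, $\rho$ extends to the whole space, and applying it entrywise computes $F$. Taking $c_1=c/2$ absorbs the rounding of $k$. ∎

### B.2. Proof of statement (b)

Equivariant polynomial maps are spanned by group averages of monomials. Such an average is a sum over distinct indices, and inclusion–exclusion removes the distinctness conditions. So it suffices to compute an unrestricted sum of products of at most $d$ input entries, with $M'$ free indices. The bound increases with $d$, so we may assume that there are exactly $d$ factors.

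For a set of factors, its *cut* is the number of summed indices that occur both inside and outside the set. Multiply the factors in some order, and pool each summed index after its last use. The order of the resulting network is at most $M'+M$ plus the largest cut of a prefix.

Give the factors independent uniform times in $[0,1]$. An index that occurs in $r$ factors is cut at time $s$ with probability

$$1-s^r-(1-s)^r\le1-2^{1-r}\le r/4.$$

The expected cut at any time is thus at most $dM/4$. Changing one time changes the cut by at most $M$.

Put $t=\sqrt{d\ln(4d)/2}$. By bounded differences and a union bound, the following hold for all $j\in[d]$ with probability at least $1/4$:

- the cut at time $j/d$ is at most $dM/4+Mt$;
- the number of factors with time at most $j/d$ is within $t$ of $j$.

Ordering the factors by time then makes every prefix cut at most $dM/4+2Mt$. ∎

### B.3. Proof of statement (c)

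**Construction.** By increasing $c_2$, we may assume that $M\ge64$. Put $m=\lfloor M^{1/3}\rfloor$ and $r=\lfloor(M-1)/m\rfloor$. Let $v$ be the largest even integer not exceeding $\min\big(d,\,2N/(M+m)\big)$. The claim is trivial if $v<2$.

Marcus, Spielman and Srivastava (2018) show that for every even $v$ and every $r\ge3$ there is an $r$-regular bipartite multigraph on $v$ vertices whose second largest eigenvalue is at most $2\sqrt{r-1}$. Take such a graph, and colour its edges properly with $r$ colours.

Give each edge its own list of $m$ nodes, and give each vertex $M-rm$ private nodes. Since $1\le M-rm\le m$, this uses at most $v(M+m)/2\le N$ nodes.

A *face at a vertex $u$* consists of arbitrary reorderings of the lists of its edges, placed in order of colour, followed by its private nodes in a fixed order. Its *parity* is the sum of the parities of the reorderings. Let $X^0$ be the indicator of the even faces at all vertices. Let $X^u$ be the same, except that it uses the odd faces at $u$.

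A transposition within the list of an edge flips the parities at both ends of that edge. One transposition on each edge of a path from $u'$ to $u$ therefore maps $X^{u'}$ to $X^u$.

**A polynomial that distinguishes the inputs.** Let $x_u$ be the face at $u$ without any reordering, and put

$$F(X)=\sum_{\pi\in\mathrm{Sym}(N)}\ \prod_uX_{\pi(x_u)}.$$

This polynomial is invariant, has degree $v\le d$, and satisfies $F(X^0)>0$.

Consider a non-zero term of $F(X^{u_0})$. The private nodes force the faces $\pi(x_u)$ to lie at distinct vertices, so their parities sum to 1. But $\pi$ maps each list onto a list, and the parity of that map is counted once at each end of the edge. The parities therefore sum to 0. Hence $F(X^{u_0})=0$.

**Features that do not distinguish them.** Put $h=(r-2\sqrt r)v/4$. By the eigenvalue bound, a set $A$ of at most $v/2$ vertices has at least $(r-2\sqrt r)|A|/2$ outgoing edges. Sum this over components. Deleting a set $E$ of fewer than $h$ edges then leaves a component $L(E)$ with more than $v/2$ vertices. This component is unique, and it can only shrink as $E$ grows.

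Assume that $k<(m-1)(h-1)$. For a tuple $x$ of length at most $k$, let $E(x)$ be the set of edges whose lists have at least $m-1$ nodes in $x$. Then $|E(x)|+1<h$. We show by induction that every feature of order $k$ satisfies

$$T(X^0)_x=T(X^u)_x\qquad\text{for all }u\in L(E(x)).\tag{7}$$

The two inputs differ only on faces $x$ at $u$. For such a face, deleting $E(x)$ isolates $u$, so $u\notin L(E(x))$. Constants, equality and entrywise functions cause no difficulty. Broadcasting preserves (7) by the monotonicity of $L$.

For pooling, fix $x$ and $u\in L(E(x))$. For each edge $e$, choose $u_e\in L(E(x)\cup\{e\})$ and a path from $u_e$ to $u$ that avoids $E(x)$. In each list on this path, transpose two nodes outside $x$. The product $g_e$ of these transpositions fixes $x$, preserves every list, and maps $X^{u_e}$ to $X^u$. For $z$ in the list of $e$, induction and equivariance give

$$T(X^0)_{(x,z)}=T(X^{u_e})_{(x,z)}=T(X^u)_{(x,g_e(z))}.$$

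The sums over each list therefore agree. If $z$ lies in no list, then $E(x,z)=E(x)$ and the two terms agree directly. This proves (7).

Broadcast $F$ to the output faces, and fix an output face $y$ and a vertex $u\in L(E(y))$. By (7), every network of order $k$ takes the same value at $y$ on $X^0$ and on $X^u$. It thus errs by at least $F(X^0)/2$ on one of these inputs. Consequently

$$k_d\ge(m-1)(h-1)\ge\left(1-O(M^{-1/3})\right)\min\left(\tfrac{dM}4,\tfrac N2\right)-O(M).\qquad∎$$
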